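\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{parskip}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Bc}{\overline{\mathbb B}}
\newcommand{\K}{\mathcal K}
\newcommand{\vp}{\varepsilon}
\newcommand{\PAS}{\mathbf{PAS}}
\newcommand{\dist}{\mathbf d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inti}{int}
\DeclareMathOperator{\bd}{bd}
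\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\clco}{clco}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bfseries The Number of Lyapunov Functions Needed for Semistability of Differential Inclusions Governed by Maximally Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A closed set $Z$ of equilibria is pointwise asymptotically stable if each of its points is Lyapunov stable and every nearby solution converges to one of them. We characterize this property for inclusions $\dot x\in F(x)-A(x)$ in $\R^n$, where $A$ is maximally monotone and $F$ is upper semicontinuous with compact convex values. It holds if and only if there are $\min\{\dim Z+1,n\}$ strict Lyapunov functions that touch from above, along $Z$, certain test functions depending only on $Z$. Here $\dim$ is the topological dimension. This number is optimal for every such set: any smaller family of strict Lyapunov functions, analytic off $Z$, is shared by a system for which some point of $Z$ is unstable. The characterization rests on a converse theorem in which the values of the Lyapunov function on $Z$ are prescribed arbitrarily. We deduce that pointwise asymptotic stability survives Lipschitz and Yosida regularization with state-dependent accuracy. No boundedness of $A$, compactness of $Z$ or uniqueness of solutions is assumed.
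\end{abstract}

\section{Introduction}\label{sec:intro}

One Lyapunov function decides whether an isolated equilibrium is asymptotically stable. This paper determines what replaces that statement when the equilibria form a continuum. Let $A:\R^n\rightrightarrows\R^n$ be maximally monotone, let $C:=\cl(\dom A)$, and let $F:C\rightrightarrows\R^n$ be upper semicontinuous with nonempty compact convex values. We study
\begin{equation}\label{eq:DI}
\dot x(t)\in F(x(t))-A(x(t))\quad\text{a.e.},\qquad x(0)=x_0\in C. \tag{$\mathcal{DI}$}
\end{equation}
The main case is $F=\{f\}$ with $f$ locally Lipschitz. The choice $A=0$ gives the classical differential inclusions, including Filippov systems.

A set $Z$ is \emph{pointwise asymptotically stable} $(\PAS)$ if its points are Lyapunov stable and each solution issued near $Z$ converges to a point of $Z$. When $Z$ is the whole equilibrium set, the system is called \emph{semistable}. A function that vanishes on $Z$ and decreases elsewhere does not detect this property. For instance, $x_2^2$ decreases strictly off the axis $\{x_2=0\}$ for both planar systems
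\[
(\dot x_1,\dot x_2)=(0,-x_2^3)\qquad\text{and}\qquad(\dot x_1,\dot x_2)=(x_2^2,-x_2^3).
\]
The first is semistable. In the second, every nonconstant solution is unbounded.

Earlier work supplies the missing information in several ways. Bhat and Bernstein add a nontangency condition \cite{BB03}, or compare the decay of the Lyapunov function with the speed of the solution \cite{BB10}. See \cite{HHB09} for differential inclusions. These tests are sufficient conditions. In the other direction, Hui, Haddad and Bhat \cite{HHB08} derive from semistability a Lyapunov function vanishing on the equilibria, from which semistability cannot be recovered. Moreau \cite{Moreau} introduced set-valued Lyapunov functions for consensus problems. Goebel \cite{Goebel11,Goebel14} showed that they characterize $\PAS$ for difference inclusions and used them to prove robustness. Continuous-time and hybrid systems are treated in \cite{GS18,Goebel19}.

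For asymptotic stability of a point or a set, smooth converse theorems are due to Clarke, Ledyaev and Stern \cite{CLS} and to Teel and Praly \cite{TP}. Bernard and Suhr \cite{BS} give a version for cone fields, and \cite{STH} treats exponentially stable complementarity systems. The Lyapunov functions these theorems attach to an attracting set are constant on it.

Our starting point is the paper of Saoud, Th\'era and Dao \cite{STD}. They propose to establish $\PAS$ for \eqref{eq:DI} through Hamiltonian inequalities. They write $A=\clco A_0+N_C$, where $A_0$ collects the limits of $A$ along its points of single-valuedness, assume that $\clco A_0$ is uniformly bounded, and replace it by a Lipschitz outer approximation. In their semistability theorem, and in the later criteria of \cite{Saoud}, the Lyapunov stability of the individual equilibria is a hypothesis. Three questions remain. Can $\PAS$ be decided by Hamiltonian inequalities alone? If so, how many are needed? Which regularizations preserve it?

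\textbf{Contribution and novelty.}
We answer the three questions. If $Z$ is $\PAS$, every continuous function on $Z$ is the trace of a strict Lyapunov function that is real-analytic off $Z$. Conversely, it suffices to solve this extension problem for
\[
\mu(Z):=\min\{\dim Z+1,\;n\}
\]
test functions, and no smaller number suffices. The count therefore does not depend on the dynamics. To the best of our knowledge, the characterization by finitely many real functions and the lower bound are both new even for smooth differential equations. We also show that regularization preserves $\PAS$ when its accuracy may depend on the state, and that the Lyapunov functions cannot be required to be Lipschitz at $Z$, even for polynomial vector fields.

The converse theorem follows the scheme of \cite{CLS,TP}: enlarge the inclusion, form a value function, and smooth it. The use of outer approximations for \eqref{eq:DI} comes from \cite{STD}, which relies on \cite{Smirnov}. As in \cite{BS}, we use that only the directions of the velocities matter. The count comes from classical dimension theory.

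Section~\ref{sec:prelim} lists the known results that we use, and Section~\ref{sec:main} states the theorems. Section~\ref{sec:ingredients} prepares the tools for the proofs, which are given in Section~\ref{sec:proofs}. Section~\ref{sec:applications} contains two examples and Section~\ref{sec:conclusion} closing remarks. The appendix proves the topological statement behind the lower bound.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\B(x,r)$ and $\Bc(x,r)$ for open and closed balls, $\Bc$ for the closed unit ball, $\bd S$ for the boundary of $S$ in $\R^n$, and $\dist_S$ for the distance to $S$. The normal and tangent cones to $C$ are $N_C$ and $T_C$. A \emph{cusco} is an upper semicontinuous mapping with nonempty compact convex values.

We assume that $\inti C\ne\varnothing$. This loses no generality. After a translation, the affine hull of $C$ is a subspace $L$, the operator $A(\cdot)\cap L$ is maximally monotone on $L$, and \eqref{eq:DI} has the same solutions as $\dot x\in\proj_LF(x)-(A(x)\cap L)$. The results then apply in $L$.

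We use the following facts from \cite{Brezis}. The set $C$ is convex, $\inti C\subseteq\dom A$, and $A$ is locally bounded on $\inti C$. The resolvents $J_\lambda:=(I+\lambda A)^{-1}$ are nonexpansive and converge pointwise to $\proj_C$ as $\lambda\downarrow0$. The Yosida approximation $A_\lambda:=(I-J_\lambda)/\lambda$ satisfies $A_\lambda(x)\in A(J_\lambda x)$.

For a cusco $G$ on $\R^n$ and $\eta\ge0$, put $G^\eta(x):=\co G(\Bc(x,\eta))+\eta\Bc$.

\begin{theorem}[{\cite[\S7]{Filippov}}]\label{t:compact}
Let $G$ be a bounded cusco on $\R^n$. Then $\dot y\in G(y)$ has a solution on $[0,\infty)$ from every point. If $\dot y_j\in G^{\eta_j}(y_j)$ on $[0,\infty)$, with $\eta_j\to0$ and $(y_j(0))$ bounded, then a subsequence of $(y_j)$ converges locally uniformly to a solution of $\dot y\in G(y)$.
\end{theorem}

\begin{theorem}[Whitney \cite{Whitney}]\label{t:whitney}
Let $O\subseteq\R^n$ be open, $h\in C^1(O)$, and $\vp:O\to(0,\infty)$ continuous. There is a real-analytic $\tilde h$ on $O$ with $|\tilde h-h|+\|\nabla\tilde h-\nabla h\|<\vp$.
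\end{theorem}

\begin{theorem}[{Uniformization \cite[Theorem~0.1]{BM}}]\label{t:unif}
A level set of a real-analytic map on an open set $O\subseteq\R^n$ is the image of a proper real-analytic map from a real-analytic manifold into $O$.
\end{theorem}

A \emph{continuum} is a nonempty compact connected set. It is \emph{nondegenerate} if it has more than one point. A continuous map is \emph{light} if it is not constant on any nondegenerate continuum. The symbol $\dim$ denotes covering dimension.

\begin{theorem}[\cite{HW,Hurewicz}]\label{t:dim}
\begin{enumerate}[(a)]
\item A subset of $\R^n$ has dimension $n$ if and only if it has an interior point.
\item A separable metric space that is a countable union of closed sets of dimension at most $d$ has dimension at most $d$.
\item Let $X$ be a compact metric space. If there is a light map $X\to\R^d$, then $\dim X\le d$. If $\dim X\le d$, the light maps are dense in $C(X,\R^d)$.
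\end{enumerate}
\end{theorem}

Finally, we use two facts about continua \cite[Chapters~IV and~V]{Nadler}. A bounded sequence of continua has a subsequence converging to a continuum in the Hausdorff distance. The \emph{boundary bumping theorem} gives the following. If a continuum $K$ meets a closed set $Z$, if $p\in K$ and if $0<\eta<\dist_Z(p)$, then some continuum in $K\cap\{\dist_Z\ge\eta\}$ contains $p$ and meets $\{\dist_Z=\eta\}$.

\section{Main Results}\label{sec:main}

A \emph{solution} of \eqref{eq:DI} is a locally absolutely continuous $x:[0,T)\to C$, with $0<T\le\infty$, that satisfies the inclusion almost everywhere. It is \emph{maximal} if it has no proper extension. Lemma~\ref{l:time} shows that maximal solutions exist from every point of $C$.

A \emph{rest point} is a point from which every solution is constant. Lyapunov stable points are rest points. If $F=\{f\}$ with $f$ locally Lipschitz, solutions are unique, and $z$ is a rest point exactly when $f(z)\in A(z)$. Throughout,
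\[
Z\ \text{is a nonempty closed set of rest points, and } Z\ne C .
\]

\begin{definition}
The \emph{basin} $\mathcal B$ is the set of points of $C$ from which every maximal solution is defined on $[0,\infty)$ and converges to a point of $Z$. The set $Z$ is $\PAS$ if $\mathcal B$ is a neighborhood of $Z$ in $C$ and, for all $z\in Z$ and $\vp>0$, there is $\eta>0$ such that solutions starting in $\B(z,\eta)$ remain in $\B(z,\vp)$. We put $\Omega:=\proj_C^{-1}(\mathcal B)$, so that $\Omega\cap C=\mathcal B$.
\end{definition}

In \cite{STD} the neighborhood is required to have uniform width, which makes no difference when $Z$ is compact. Our conditions involve the normalized upper Hamiltonian
\[
\boldsymbol H(x,\zeta):=\sup_{v\in F(x),\;a\in A(x)}\frac{\la\zeta,v-a\ra}{1+\|a\|},\qquad x\in\dom A .
\]

\begin{definition}
Let $U\subseteq\R^n$ be an open set containing $Z$.
\begin{enumerate}[(a)]
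\item A \emph{strict Lyapunov function} on $U$ is a continuous $V:U\to\R$, of class $C^1$ on $U\setminus Z$, such that for some continuous $W:U\setminus Z\to(0,\infty)$,
\begin{equation}\label{eq:H}
\boldsymbol H(x,\nabla V(x))\le-W(x)\qquad\text{for all }x\in(U\cap\dom A)\setminus Z. \tag{$\mathcal H$}
\end{equation}
\item It is a \emph{Lyapunov majorant} of a function $g$ if $V=g$ on $Z$ and $V>g$ on $U\setminus Z$.
\item Continuous functions $V_1,\dots,V_m$ on $U$ form a \emph{separating family} if their sum is zero on $Z$ and positive on $U\setminus Z$, and the map $(V_1,\dots,V_m)$ is light on $\bd Z$.
\end{enumerate}
\end{definition}

A strict Lyapunov function need not be constant on $Z$. The first theorem says that its values there can be chosen freely.

\begin{theorem}[Converse theorem with prescribed values]\label{t:converse}
If $Z$ is $\PAS$, then $\Omega$ is open, and every continuous $g:\Omega\to\R$ has a Lyapunov majorant on $\Omega$ that is real-analytic on $\Omega\setminus Z$.
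\end{theorem}

\begin{theorem}[Finite criterion]\label{t:criterion}
Let $\mu=\mu(Z)=\min\{\dim Z+1,n\}$. There are continuous functions $g_1,\dots,g_\mu$ on $\R^n$, depending only on $Z$, such that the following are equivalent:
\begin{enumerate}[(i)]
\item $Z$ is $\PAS$ for \eqref{eq:DI};
\item each $g_i$ has a Lyapunov majorant on some neighborhood of $Z$;
\item there is a separating family of $\mu$ strict Lyapunov functions;
\item there is a finite separating family of strict Lyapunov functions.
\end{enumerate}
\end{theorem}

The next theorem shows that fewer functions never suffice, whatever their values on $Z$.

\begin{theorem}[Optimality]\label{t:optimal}
Let $1\le m<\mu(Z)$, and let $V_1,\dots,V_m$ be strict Lyapunov functions for \eqref{eq:DI} on $U$, real-analytic on $U\setminus Z$. Then there is a globally Lipschitz $\tilde f\in C^\infty(\R^n,\R^n)$ such that, for the system
\begin{equation}\label{eq:bad}
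\dot x\in\tilde f(x)-N_C(x),
\end{equation}
the rest points in $U$ are exactly the points of $Z$, the functions $V_1,\dots,V_m$ are strict Lyapunov functions on $U$, and some point of $Z$ is not Lyapunov stable.

If the $V_i$ are only $C^1$ off $Z$, the conclusion holds for strict Lyapunov functions $\tilde V_i$ of \eqref{eq:DI} that agree with $V_i$ on $Z$ and satisfy $|\tilde V_i-V_i|+\|\nabla\tilde V_i-\nabla V_i\|<\vp$ on $U\setminus Z$, for any prescribed positive continuous function $\vp$.
\end{theorem}

In particular, suppose that $Z$ is $\PAS$ and that fewer than $\mu(Z)$ continuous test functions are given. They have analytic Lyapunov majorants by Theorem~\ref{t:converse}, and these are also Lyapunov majorants for an unstable system. So $\mu(Z)$ is the least possible number of test functions in Theorem~\ref{t:criterion}.

We turn to regularization. For $\eta>0$, let $R_\eta(x)$ be the convex hull of the vectors $v-a+e$ such that
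\begin{itemize}
\item $\|e\|\le\eta$, and $v\in F(x')$ for some $x'\in C$ with $\|x'-\proj_Cx\|\le\eta$;
\item either $a\in A(x'')$ with $\|x''-x\|\le\eta$, or $a=A_\lambda(x)$ with $0<\lambda\le\eta$.
\end{itemize}

\begin{theorem}[Regularization]\label{t:regular}
If $Z$ is $\PAS$, there is a continuous $\Delta:\Omega\setminus Z\to(0,\infty)$ such that the locally absolutely continuous solutions $x:[0,T)\to\Omega\setminus Z$ of $\dot x\in R_{\Delta(x)}(x)$ have the following properties.
\begin{enumerate}[(a)]
\item For $z\in Z$ and $\vp>0$, those that start close enough to $z$ remain in $\B(z,\vp)$.
\item Each has a limit in $\Omega$ as $t\uparrow T$. The limit belongs to $Z$ if $T=\infty$.
\end{enumerate}
\end{theorem}

For example, let $F=\{f\}$ with $f$ locally Lipschitz, and let $0<\lambda(\cdot)\le\Delta$ be locally Lipschitz. Then $Z$ remains $\PAS$ for the equation $\dot x=f(\proj_Cx)-A_{\lambda(x)}(x)$, which is locally Lipschitz on $\Omega\setminus Z$, with solutions stopped when they reach $Z$. Under the boundedness assumption of \cite{STD}, one may also apply the theorem to the pair $(f-\clco A_0,N_C)$. It then covers the outer approximations of $f-\clco A_0$ of accuracy $\Delta(x)$ and all their selections.

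\begin{corollary}[Nested balls]\label{c:balls}
The set $Z$ is $\PAS$ if and only if, on some open $U\supseteq Z$, there are continuous maps $p:U\to\R^n$ and $\rho:U\to[0,\infty)$, of class $C^1$ off $Z$, and a continuous $W:U\setminus Z\to(0,\infty)$, such that $\rho^{-1}(0)=Z$, $\|x-p(x)\|\le\rho(x)$ on $U$, and
\[
\|Dp(x)(v-a)\|+\la\nabla\rho(x),v-a\ra\le-W(x)(1+\|a\|)
\]
for all $x\in(U\cap\dom A)\setminus Z$, $v\in F(x)$ and $a\in A(x)$.
\end{corollary}

The balls $\Bc(p(x),\rho(x))$ shrink along solutions, so they form a set-valued Lyapunov function in the spirit of \cite{Moreau,Goebel11}. Moreover, the curve $p(x(\cdot))$ has length at most $\rho(x_0)$. The arc-length test of \cite{BB10} thus becomes necessary once the position $x$ is replaced by $p(x)$.

\section{Analytical Ingredients for the Main Results}\label{sec:ingredients}

\subsection{Reduction to a Bounded Inclusion}

A change of time removes the need for any boundedness assumption on $A$. For $x\in C$, let $\K(x)$ be the set of triples $(\tau,u,b)\in[0,\infty)\times\R^n\times\R^n$ such that
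\begin{equation}\label{eq:cone}
u\in\tau F(x),\qquad\qquad \la b-\tau a',x-x'\ra\ge0\quad\text{for all }(x',a')\in\gph A .
\end{equation}
The second condition means $b\in\tau A(x)$ if $\tau>0$, and $b\in N_C(x)$ if $\tau=0$. Each condition is closed in $(x,\tau,u,b)$, and $\K(x)$ is a convex cone. It is not $\{0\}$, because $x\in\dom A$ or $x\in\bd C$.

Fix a ball $\Bc(x_*,r)\subseteq\inti C$ on which $A$ is bounded by a constant $c_0$. Taking $x'=x_*+rb/\|b\|$ in \eqref{eq:cone} gives
\begin{equation}\label{eq:coercive}
\la b,x-x_*\ra\ge r\|b\|-\tau c_0(\|x-x_*\|+r).
\end{equation}
Hence there is a continuous $\kappa:C\to[1,\infty)$ such that
\[
\ell_x(\tau,b):=\kappa(x)\tau+r^{-1}\la b,x-x_*\ra\ \ge\ \tau+\|u\|+\|b\|\qquad\text{on }\K(x).
\]
With $\nu(x):=x-\proj_Cx$, define
\[
G(x):=\begin{cases}
\{u-b:\ (\tau,u,b)\in\K(x),\ \ell_x(\tau,b)=1\}, & x\in C,\\[4pt]
\big\{-r\,\nu(x)/\la\nu(x),x-x_*\ra\big\}, & x\notin C,
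\end{cases}
\]
and consider on $[0,\infty)$ the inclusion
\begin{equation}\label{eq:G}
\dot y(s)\in G(y(s)). \tag{$\mathcal G$}
\end{equation}

\begin{lemma}[Change of time]\label{l:time}
The mapping $G$ is a cusco with values in $\Bc$. A solution of \eqref{eq:G} that starts outside $C$ moves along a segment to its projection on $C$, and reaches it in finite time. The solutions of \eqref{eq:G} that start in $C$ are, up to increasing homeomorphisms of the time intervals, exactly the maximal solutions of \eqref{eq:DI}. Bounded maximal solutions of \eqref{eq:DI} are defined on $[0,\infty)$.
\end{lemma}

\begin{proof}
On $C$, the mapping $G$ has closed graph and nonempty convex values in $\Bc$. For $x\notin C$, inequality \eqref{eq:coercive} at $\proj_Cx$, with $\tau=0$, gives $\la\nu(x),x-x_*\ra\ge r\|\nu(x)\|$. Thus $G(x)=\{-b\}$, where $\|b\|\le1$, $b\in N_C(\proj_Cx)$ and $r^{-1}\la b,x-x_*\ra=1$. These relations pass to the limit as $x$ tends to a point of $C$. So $G$ has closed graph and is a cusco.

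Outside $C$, the field $G$ is locally Lipschitz and points to the projection, and $\frac{d}{ds}\dist_C(y)\le-r/\|y-x_*\|$. This proves the second assertion and shows that no solution leaves $C$.

Let $y$ solve \eqref{eq:G} with $y(0)\in C$. Select measurably $(\tau,u,b)(s)\in\K(y(s))$ with $\ell_y(\tau,b)=1$ and $\dot y=u-b$. We claim that $\tau>0$ almost everywhere. Suppose these relations hold at a point $s>0$ of differentiability with $\tau(s)=0$. Then $\dot y(s)=-b(s)$ and $b(s)\in N_C(y(s))$. The function $\la b(s),y(\cdot)\ra$ has a maximum at $s$, so $b(s)=0$. This contradicts $\ell_y(\tau,b)=1$.

Therefore $t(s):=\int_0^s\tau$ is strictly increasing and has a locally absolutely continuous inverse. The curve $x:=y\circ t^{-1}$ solves \eqref{eq:DI} on $[0,t(\infty))$. If $y$ is bounded, integrating the identity
\[
1=\kappa(y)\tau+r^{-1}\la u-\dot y,\,y-x_*\ra
\]
gives $s\le c\,(1+t(s))$ for a constant $c$, so $t(\infty)=\infty$. Thus $x$ is either global or unbounded on a bounded interval. In both cases it is maximal.

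Conversely, let $x$ be a maximal solution on $[0,T)$. Write $\dot x=v-a$ with measurable $v\in F(x)$ and $a\in A(x)$, and put $s(t):=\int_0^t\ell_x(1,a)$. The integrand is locally integrable and at least $1$, and $y:=x\circ s^{-1}$ satisfies \eqref{eq:G} on $[0,s(T))$. If $s(T)$ were finite, we could extend $y$ by Theorem~\ref{t:compact}, and the previous construction would extend $x$. So $s(T)=\infty$, and the estimate above shows that $T=\infty$ when $x$ is bounded.
\end{proof}

\begin{lemma}\label{l:strict}
Let $V$ be $C^1$ on $U\setminus Z$. Then \eqref{eq:H} holds for some positive continuous $W$ if and only if
\begin{equation}\label{eq:strict}
\max_{w\in G(x)}\la\nabla V(x),w\ra<0
\end{equation}
for all $x\in(U\cap C)\setminus Z$.
\end{lemma}

\begin{proof}
The maximum is upper semicontinuous in $x$. If it is negative on $(U\cap C)\setminus Z$, it is bounded above there by $-W$ for some positive continuous $W$ on $U\setminus Z$. Then \eqref{eq:H} follows, since $(v-a)/\ell_x(1,a)\in G(x)$ and $\ell_x(1,a)\ge1+\|a\|$.

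Conversely, \eqref{eq:H} gives $\la\nabla V(x),u-b\ra<0$ for the elements of $\K(x)$ with $\tau>0$. Let $0\ne b\in N_C(x)$. As $\lambda\downarrow0$, we have $J_\lambda(x+b)\to x$ and $\lambda A_\lambda(x+b)\to b$. Apply \eqref{eq:H} at $J_\lambda(x+b)$ with $a=A_\lambda(x+b)$. In the limit, $\la\nabla V(x),-b\ra\le-W(x)\|b\|<0$.
\end{proof}

\subsection{Control of Perturbed Trajectories}\label{sec:perturbed}

In this subsection $Z$ is $\PAS$. By Lemma~\ref{l:time}, the points of $Z$ are Lyapunov stable for \eqref{eq:G}, and $\Omega$ is the set of points from which all solutions of \eqref{eq:G} converge to points of $Z$. It is a forward invariant neighborhood of $Z$.

The set $\Omega$ is open. Indeed, from each point outside $\Omega$ there is a solution that never enters $\Omega$. If such points converge to $x$, Theorem~\ref{t:compact} gives a solution from $x$ that never enters $\inti\Omega$. Hence $x\notin\Omega$.

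Put $M:=\Omega\setminus Z$ and fix a continuous $h:\Omega\to\R$. For a curve $y$ in $\Omega$, let $\osc y$ be the diameter of its image in the metric
\[
\varrho(x,x'):=\|x-x'\|+|h(x)-h(x')|.
\]
Given $\delta:M\to(0,1]$, a \emph{$\delta$-curve} is an absolutely continuous $y:[0,T]\to M$, with $0\le T<\infty$, such that $\dot y\in G^{\delta(y)}(y)$ almost everywhere.

\begin{lemma}\label{l:perturbed}
There are a continuous $\delta:M\to(0,1]$ and closed neighborhoods $E_k\subseteq\Omega$ of $Z$, for $k\ge0$, with the following properties.
\begin{enumerate}[(a)]
\item Every $\delta$-curve starting in $E_k$ satisfies $\osc y+\int_0^T\delta(y)\,ds\le10\cdot2^{-k}$.
\item Let $K\subseteq M$ be compact and $k\ge0$. The $\delta$-curves that start in $K$ and avoid $E_k$ on $[0,T)$ have uniformly bounded duration and lie in one compact subset of $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: shells.}
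By stability, there are decreasing closed neighborhoods $E_k\subseteq\Omega$ of $Z$, for $k\ge0$, such that solutions of \eqref{eq:G} starting in $E_k$ satisfy $\osc y\le2^{-k}$. These solutions converge to points of $Z$, so $\dist_Z\le2^{-k}$ on $E_k$. Let $Q_1\subseteq Q_2\subseteq\cdots$ be compact subsets of $\Omega$ whose interiors cover $\Omega$, and put $E_{-j}:=E_0\cup Q_j$.

Each point of $M$ lies in $E_k\setminus E_{k+1}$ for exactly one $k\in\mathbb Z$, which we call its \emph{rank}. Let $S_k:=\cl(E_k\setminus E_{k+1})$. This set is compact when $k<0$.

\textbf{Step 2: crossing one shell.}
Fix $k\in\mathbb Z$ and $x\in S_k$. For $\eta\ge0$, let $\mathcal Y_\eta$ be the set of absolutely continuous $y:[0,T]\to\R^n\setminus\inti E_{k+1}$ with $\|y(0)-x\|\le\eta$ and $\dot y\in G^\eta(y)$. Let $R\subseteq\Omega$ be the set of endpoints of curves in $\mathcal Y_0$.

Consider any $y_j\in\mathcal Y_{\eta_j}$ with $\eta_j\to0$, and extend each $y_j$ by a solution of \eqref{eq:G}. A subsequence converges to a solution from $x$, and this solution enters $\inti E_{k+1}$. Along the subsequence, the durations are therefore bounded and the endpoints accumulate at a point of $R$. It follows that $R$ is compact. It also follows that, for small $\eta$, the curves of $\mathcal Y_\eta$ have bounded duration and lie in any prescribed neighborhood of $R$.

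We may thus choose $\eta_{k,x}\in(0,1]$, $T_{k,x}<\infty$ and a compact $D_{k,x}\subseteq\Omega\setminus\inti E_{k+1}$ such that the curves of $\mathcal Y_{\eta_{k,x}}$ lie in $D_{k,x}$ and have duration at most $T_{k,x}$. For $k\ge0$ we arrange also that
\begin{equation}\label{eq:piece}
\varrho(\cdot,x)\le2^{1-k}\ \text{ on }D_{k,x},\qquad\eta_{k,x}T_{k,x}\le2^{-k}.
\end{equation}

\textbf{Step 3: choice of $\delta$.}
For each $k$, cover $S_k$ by balls $\B(x,\eta_{k,x})$ with $x\in P_k\subseteq S_k$, where $P_k$ has finitely many points in each bounded set. The family $\{D_{k,x}:k\in\mathbb Z,\ x\in P_k\}$ is locally finite in $M$. Indeed, for $k\ge0$ we have $D_{k,x}\subseteq\Bc(x,2^{1-k})$ and $\dist_Z(x)\le2^{-k}$. For $k<0$ the set $P_k$ is finite, and for $k\le-2$ the set $D_{k,x}$ misses $\inti Q_{|k|-1}$.

Hence there is a continuous $\delta:M\to(0,1]$ with $\delta<\eta_{k,x}$ on each $D_{k,x}$. Consider a $\delta$-curve that starts in $\B(x,\eta_{k,x})$ and avoids $\inti E_{k+1}$. It starts in $D_{k,x}$. As long as $\delta(y)\le\eta_{k,x}$, it remains in $D_{k,x}$, where this inequality is strict. By continuation, the whole curve belongs to $\mathcal Y_{\eta_{k,x}}$.

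\textbf{Step 4: conclusion.}
If a $\delta$-curve starts at a point of rank $k$, cut it when it first hits $E_{k+1}$, and repeat with the remainder. This produces finitely many pieces, whose initial points have strictly increasing ranks. By \eqref{eq:piece}, a piece of rank $j\ge0$ contributes at most $5\cdot2^{-j}$ to $\osc y+\int\delta(y)$. Summing over $j\ge k$ gives (a).

In (b), the number of pieces is bounded, because the rank is bounded below on $K$. The first piece lies in one of the finitely many sets $D_{j,x}$ that meet $K$. So it has bounded duration and lies in a fixed compact subset of $M$. Induction on the pieces completes the proof.
\end{proof}

\subsection{Monotone Curves and Level Continua}

The next lemma is the reason why separating families give stability.

\begin{lemma}\label{l:monotone}
Let $V_1,\dots,V_m$ be a separating family on $U$. Call a continuous $x:[0,T)\to U\setminus\inti Z$ \emph{monotone} if every $V_i\circ x$ is nonincreasing. For $z\in Z$ and $\vp>0$, the monotone curves that start close enough to $z$ remain in $\B(z,\vp)$. Consequently, a monotone curve with a cluster point in $Z$ as $t\uparrow T$ converges to that point.
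\end{lemma}

\begin{proof}
We may assume $\Bc(z,\vp)\subseteq U$. If the first claim fails, there are monotone curves whose initial points tend to $z$ and which reach $\bd\B(z,\vp)$. Stop them when they first do so. A subsequence of their images converges to a nondegenerate continuum $K\subseteq U\setminus\inti Z$, on which $V_i\le V_i(z)$ for all $i$.

Then $\sum_iV_i\le0$ on $K$. Hence $K\subseteq\bd Z$ and the sum vanishes on $K$. This forces $V_i=V_i(z)$ on $K$ for every $i$, contrary to lightness. The second claim follows by applying the first to the tails of the curve.
\end{proof}

The lower bound rests on the following purely topological statement, proved in Appendix~\ref{app:topology}.

\begin{proposition}[Long level continua]\label{p:level}
Let $U\supseteq Z$ be open, let $1\le m<\mu(Z)$, and let $\Phi:(U\cap C)\setminus Z\to\R^m$ be continuous. There are a compact $X\subseteq U\cap C$ and continua $K_j\subseteq X\setminus Z$ such that $\Phi$ is constant on each $K_j$, the diameters of the $K_j$ are bounded away from zero, and $\min_{K_j}\dist_Z\to0$.
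\end{proposition}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{t:converse}}

Openness of $\Omega$ was shown in Subsection~\ref{sec:perturbed}. Apply Lemma~\ref{l:perturbed} with $h:=g+\dist_Z$.

\textbf{Step 1: a Lipschitz outer approximation.}
For each $x\in M$ there are $\eta>0$ and an open neighborhood $O\subseteq M$ of $x$ such that
\[
\|x'-x\|\le\eta\le\delta(x')\quad\text{and}\quad G(x')\subseteq\Xi:=G(x)+\eta\Bc\qquad\text{for all }x'\in O .
\]
Take a smooth locally finite partition of unity $(\psi_j)_{j\ge1}$ on $M$, where $\psi_j$ has compact support in one such set $O_j$. Let $\Xi_j$ be the corresponding convex set. Then $G(x)\subseteq\sum_j\psi_j(x)\Xi_j\subseteq G^{\delta(x)}(x)$.

Call $y:[0,T]\to M$ \emph{admissible} if it solves $\dot y=\sum_j\psi_j(y)w_j(s)$ for some measurable controls $w_j(s)\in\Xi_j$. Admissible curves are $\delta$-curves. On compact subsets of $M$, the right-hand side is Lipschitz in $y$, uniformly in the controls.

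\textbf{Step 2: a continuous value function.}
For $x\in M$, set
\[
\varphi(x):=\sup\Big\{h(y(T))+\int_0^T\delta(y)\,ds:\ T\ge0,\ y\text{ admissible},\ y(0)=x\Big\}.
\]
Lemma~\ref{l:perturbed}(a) gives
\begin{equation}\label{eq:trace}
\varphi\ge h\ \text{ on }M,\qquad\varphi\le h+10\cdot2^{-k}\ \text{ on }E_k\setminus Z .
\end{equation}
Fix a compact $K\subseteq M$ and $k\ge0$. Stopping an admissible curve when it first hits $E_k$ lowers its payoff by at most $10\cdot2^{-k}$. By Lemma~\ref{l:perturbed}(b), the stopped curves issued from $K$ have bounded duration and lie in a compact subset of $M$. In particular, $\varphi$ is finite.

Let $x,x'\in K$, and use the controls of a stopped curve from $x$ with the initial point $x'$. By Gronwall's inequality, if $\|x-x'\|$ is below a threshold depending only on $K$ and $k$, the new curve stays in $M$ and its payoff differs by at most $2^{-k}$. By symmetry, $|\varphi(x)-\varphi(x')|\le11\cdot2^{-k}$. Thus $\varphi$ is continuous.

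\textbf{Step 3: smoothing.}
Let $\bar x\in M$. Choose a ball $O$ centered at $\bar x$ that lies in $O_j$ whenever $\bar x\in\supp\psi_j$ and misses all other supports. If $x\in O$ and $w\in G(x)$, then $w\in\Xi_j$ for every $j$ whose support meets $O$. So every segment $s\mapsto x'+sw$ in $O$ is admissible. Concatenation of admissible curves yields
\[
\varphi(x'+sw)-\varphi(x')\le-\int_0^s\delta(x'+\sigma w)\,d\sigma .
\]
Convolve in $x'$ with a standard mollifier, divide by $s$, let $s\downarrow0$, and evaluate at $x'=x$. The mollifications $\varphi_\vp$ and $\delta_\vp$ then satisfy $\la\nabla\varphi_\vp(x),w\ra\le-\delta_\vp(x)$ for $x$ near $\bar x$, all $w\in G(x)$ and all small $\vp$.

By compactness, for each $j$ there is a mollification $\varphi_j$, defined near $\supp\psi_j$, such that on this support
\[
\max_{w\in G(x)}\la\nabla\varphi_j(x),w\ra\le-\tfrac34\delta(x),\qquad
|\varphi_j-\varphi|\,(1+\|\nabla\psi_j\|)\le2^{-j-2}\min\{\delta,\dist_Z\}.
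\]
Put $\hat V:=\sum_j\psi_j\varphi_j$. Its gradient is $\sum_j\psi_j\nabla\varphi_j+\sum_j(\varphi_j-\varphi)\nabla\psi_j$. Since $G\subseteq\Bc$, we obtain $\la\nabla\hat V(x),w\ra\le-\delta(x)/2$ for $w\in G(x)$. Also $|\hat V-\varphi|\le\dist_Z/4$. Theorem~\ref{t:whitney} now gives a real-analytic $V$ on $M$ such that
\begin{equation}\label{eq:final}
|V-\varphi|\le\tfrac12\dist_Z,\qquad\max_{w\in G(x)}\la\nabla V(x),w\ra\le-\tfrac14\delta(x)\quad\text{for all }x\in M .
\end{equation}
Set $V:=g$ on $Z$. By \eqref{eq:trace} and \eqref{eq:final}, $V$ is continuous on $\Omega$ and $V\ge g+\dist_Z/2$. Lemma~\ref{l:strict} gives \eqref{eq:H}. \qed

\subsection{Proofs of Theorem~\ref{t:criterion} and Corollary~\ref{c:balls}}

\emph{Proof of Theorem~\ref{t:criterion}.}
Let $d:=\mu-1$. The set $\bd Z$ lies in $Z$ and has empty interior, so $\dim\bd Z\le d$. Give $C(\R^n,\R^d)$ the topology of locally uniform convergence. For $j\ge1$, consider the maps that are not constant on any continuum of diameter at least $1/j$ in $\bd Z\cap\Bc(0,j)$. They form an open set, by Hausdorff compactness. This set is dense, by Theorem~\ref{t:dim}(c) and Tietze's theorem. Baire's theorem gives a map $(g_1,\dots,g_d)$ that is light on $\bd Z$. Put $g_\mu:=-(g_1+\dots+g_d)$, which is the zero function if $d=0$.

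Theorem~\ref{t:converse} gives (i)$\Rightarrow$(ii). Since $\sum_ig_i=0$, Lyapunov majorants of the $g_i$ form a separating family on the intersection of their domains. So (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) is trivial.

Assume (iv), and let $z\in Z$ and $\Bc(z,\vp)\subseteq U$. Solutions that start in $Z$ are constant. Along any other solution, and while it stays in $U$, each $V_i$ decreases until the solution reaches $\bd Z$, after which the solution is constant. By Lemma~\ref{l:monotone}, maximal solutions that start close to $z$ remain in $\B(z,\vp)$. They are global by Lemma~\ref{l:time}.

If such a solution had no cluster point in $Z$, it would remain in a compact subset of $U\setminus Z$. Then \eqref{eq:H} would give $V_1(x(t))\to-\infty$, which is impossible. By Lemma~\ref{l:monotone}, the solution converges to a point of $Z$. \qed

\emph{Proof of Corollary~\ref{c:balls}.}
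Let $e_0,\dots,e_n$ be unit vectors forming a regular simplex. Then $\sum_ie_i=0$ and $\|\xi\|\le n\max_i\la e_i,\xi\ra$ for all $\xi\in\R^n$.

If $Z$ is $\PAS$, let $V_i$ be a Lyapunov majorant of $\la e_i,\cdot\ra$, and let $\bar V$ be the mean of the $V_i$. Define $p$ by $\la e_i,p\ra=V_i-\bar V$ for all $i$, and put $\rho:=n\bar V$. With a common $W$, we have
\[
\la e_i,x-p(x)\ra\le\bar V(x),\qquad
\la e_i,Dp(x)(v-a)\ra+\la\nabla\bar V(x),v-a\ra\le-W(x)(1+\|a\|).
\]
Maximizing over $i$ and multiplying by $n$ gives the required inequalities.

Conversely, given $p$ and $\rho$, the functions $\rho+\la e_i,p\ra$ are strict Lyapunov functions. They form a separating family, because $p$ is the identity on $Z$. \qed

\subsection{Proof of Theorem~\ref{t:optimal}}

Write $V=(V_1,\dots,V_m)$, $U_0:=U\setminus Z$ and $U_1:=U_0\cap\inti C$. Call a vector $w$ \emph{descending} at $x\in U_0$ if $\la\nabla V_i(x),w\ra<0$ for all $i$. This condition is open in $(x,w)$ and convex in $w$. We will tilt long level continua of $V$ into descending curves, and then make these curves trajectories.

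\textbf{Step 1: a background field.}
Let $x\in U_0\cap C$, and let $y$ solve \eqref{eq:G} from $x$. Any cluster point of $(y(s)-x)/s$ as $s\downarrow0$ lies in $G(x)\cap T_C(x)$. It is descending by Lemma~\ref{l:strict}. Hence $\xi-x$ is descending at $x$ for some $\xi\in C$, and then $\xi-x'$ is descending at every $x'$ near $x$. A partition of unity gives a smooth field $Y_0$ on $U_0$ such that $Y_0(x)$ is descending and lies in $T_C(x)$ for all $x\in U_0\cap C$.

\textbf{Step 2: level continua in the interior of $C$.}
For $x\in C$, put
\[
\iota(x):=x+\frac{\min\{1,\dist_{\R^n\setminus U_0}(x)\}}{2(1+\|x-x_*\|)}\,(x_*-x).
\]
This continuous map fixes the points of $Z$ and sends $U_0\cap C$ into $U_1$. Apply Proposition~\ref{p:level} to $V\circ\iota$, pass to a Hausdorff convergent subsequence, and take images under $\iota$. We obtain continua $K_j\subseteq U_1$, with $V$ constant on each, converging to a continuum $K$ such that $K\cap Z\ne\varnothing$ and $K\setminus Z\subseteq U_1$. The continuum $K$ is nondegenerate, because $\iota$ fixes $Z$ and maps no other point of $U\cap C$ into $Z$.

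\textbf{Step 3: two properties of a level set $\Lambda:=\{x\in U_1:V(x)=c\}$.}

(P1) \emph{For $p\in\Lambda$ and $\eta>0$, some relatively open neighborhood of $p$ in $\Lambda$ consists of points joined to $p$ by smooth paths in $\Lambda\cap\B(p,\eta)$.}

Let $\pi$ be a proper analytic map with image $\Lambda$, given by Theorem~\ref{t:unif}. Cover $\pi^{-1}(p)$ by coordinate balls that are centered on it and mapped into $\B(p,\eta)$. By properness, their images contain a neighborhood of $p$ in $\Lambda$. The images of their radii are the required paths. Note that concatenations of smooth paths can be parametrized smoothly, by letting all derivatives vanish at the junctions.

(P2) \emph{Let $I=[0,1]$ or $I=(-\infty,1]$, let $\gamma:I\to\Lambda$ be smooth, and let $\epsilon:I\to(0,\infty)$ be continuous. There is a smooth $\tilde\gamma:I\to U_1$ with descending velocity and $\|\tilde\gamma-\gamma\|<\epsilon$.}

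Consider $\Psi_i(t,\sigma):=V_i\big(\gamma(t)+\sigma Y_0(\gamma(t))\big)$. At $\sigma=0$ we have $\partial_t\Psi_i=0$ and $\partial_\sigma\Psi_i<0$. Hence there are positive smooth functions $\sigma_0,\alpha,\beta$ on $I$ with the following property. For $0\le\sigma\le\sigma_0(t)$, the point $\gamma(t)+\sigma Y_0(\gamma(t))$ lies in $U_1\cap\B(\gamma(t),\epsilon(t))$, and
\[
\partial_\sigma\Psi_i(t,\sigma)\le-\alpha(t),\qquad\partial_t\Psi_i(t,\sigma)\le\beta(t)\sigma .
\]
Choose a smooth $\theta>\max\{\beta/\alpha,\,|\dot\sigma_0|/\sigma_0\}$ and put $\sigma(t):=\sigma_0(1)\exp(-\int_t^1\theta)$. Then $0<\sigma\le\sigma_0$ and $\frac{d}{dt}\Psi_i(t,\sigma(t))\le(\beta-\alpha\theta)\sigma<0$. So $\tilde\gamma:=\gamma+\sigma Y_0(\gamma)$ has the required properties.

\textbf{Step 4: descending curves that escape from a point $z\in Z$.}

\emph{Case 1: $K\subseteq Z$.}
Take distinct $z,z'\in K$, and points $x_j,x_j'\in K_j$ converging to them. By (P1) and connectedness, $x_j$ is joined to $x_j'$ by a smooth path in a level set of $V$, lying as close to $K_j$ as we wish. By (P2), there are smooth descending arcs $\Gamma_j\subseteq U_1$ whose initial points tend to $z$, whose endpoints tend to $z'$, and which satisfy $\max_{\Gamma_j}\dist_Z\to0$. After passing to a subsequence, they are pairwise disjoint. Let $\Gamma$ be their union.

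\emph{Case 2: there is a point $p\in K\setminus Z$.}
By continuity, $K\setminus Z$ lies in the level set $\Lambda$ through $p$. Cover $K\setminus Z$ by neighborhoods $\Lambda_l$ as in (P1), with centers $p_l\in K\setminus Z$ and radii $\dist_Z(p_l)/2$. By compactness of the sets $K\cap\{2^{-k-1}\le\dist_Z\le2^{-k}\}$, we may arrange that only finitely many centers lie in each set $\{\dist_Z\ge\eta\}$, $\eta>0$. Then each $\Lambda_l$ meets only finitely many others.

By boundary bumping, continua in $K\setminus Z$ join $p$ to points arbitrarily close to $Z$. The intersection graph of the sets $\Lambda_l$ therefore has an infinite component. By K\"onig's lemma, it contains an infinite path without repeated vertices. Following this path backwards gives a bounded smooth $\gamma:(-\infty,1]\to\Lambda$ with $\dist_Z(\gamma(t))\to0$ as $t\to-\infty$. Apply (P2) with $\epsilon=\dist_Z(\gamma)/2$. Let $\Gamma$ be the image of $\tilde\gamma$, and let $z\in Z$ be a cluster point of $\tilde\gamma$ at $-\infty$.

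In both cases, $\Gamma\subseteq U_1$ is closed in $\R^n\setminus Z$. It contains descending arcs that start arbitrarily close to $z$ and end outside a fixed ball around $z$.

\textbf{Step 5: the vector field.}
Each curve in $\Gamma$ is embedded, since $V_1$ has negative derivative along it. The curves are disjoint and locally finite in $U_0$. So every point of $\Gamma$ has a neighborhood in $U_1$ carrying a smooth descending field that equals the velocity on $\Gamma$. Patch these fields with $Y_0|_{U_0\setminus\Gamma}$ by a partition of unity. The resulting field $Y$ equals the velocity on $\Gamma$, and $Y(x)$ is descending and lies in $T_C(x)$ for all $x\in U_0\cap C$.

Let $(\chi_j)_{j\ge1}$ be a smooth locally finite partition of unity on $U_0$ with compact supports. Choose $c_j>0$ with $c_j\|\chi_jY\|_{C^j}\le2^{-j}$, and put $\tilde f:=\sum_jc_j\chi_jY$. This field is smooth and globally Lipschitz on $\R^n$. It vanishes outside $U_0$ and is a positive multiple of $Y$ on $U_0$.

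The points of $Z$ are rest points of \eqref{eq:bad}. At $x\in U_0\cap C$, the vector $\tilde f(x)$ is nonzero and tangent to $C$. So it is not in $N_C(x)$, and $x$ is not a rest point. Moreover, $\tilde f(x)$ is descending, and so is $-b$ for every nonzero $b\in N_C(x)$, by Lemma~\ref{l:strict} for \eqref{eq:DI}. The same lemma, applied to \eqref{eq:bad}, shows that the $V_i$ are strict Lyapunov functions for \eqref{eq:bad}. Finally, the compact arcs of $\Gamma$ are trajectories of \eqref{eq:bad}, so $z$ is not Lyapunov stable.

If the $V_i$ are only $C^1$ off $Z$, first approximate them by Theorem~\ref{t:whitney}. Take the error below $\min\{\vp,\dist_Z\}$ and small enough to preserve \eqref{eq:strict}. The approximations extend continuously to $Z$ with the same values, and the preceding argument applies to them. \qed

\begin{remark}
Theorem~\ref{t:optimal} concerns what follows from strict decrease alone, and the function $W$ in \eqref{eq:H} may differ between the two systems. The tests of \cite{BB03,BB10} use further information about the velocity.

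Some regularity off $Z$ is also needed. Let $w:\R\to\R$ be continuous with infinite variation on every interval. Then every locally absolutely continuous planar curve along which $w(x_1)+x_2^2$ is nonincreasing has $x_1$ constant. A single very rough function can thus force the stability of a whole line of equilibria.
\end{remark}

\subsection{Proof of Theorem~\ref{t:regular}}

Let $g_1,\dots,g_\mu$ be as in Theorem~\ref{t:criterion}, and let $g_0:\Omega\to\R$ be continuous with compact sublevel sets. Let $V_0,\dots,V_\mu$ be the majorants constructed in the proof of Theorem~\ref{t:converse}. By \eqref{eq:final}, they satisfy \eqref{eq:strict} on all of $M=\Omega\setminus Z$.

We claim that for each $\bar x\in M$ there is $\eta>0$ such that
\begin{equation}\label{eq:robust}
\la\nabla V_i(x),w\ra\le-\eta(1+\|w\|)\qquad\text{for all }i,\ x\in\B(\bar x,\eta),\ w\in R_\eta(x).
\end{equation}
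The inequality is convex in $w$, so it suffices to consider the vectors $v-a+e$ that generate $R_\eta(x)$. Suppose it fails for a fixed $i$, with $\eta_k\to0$, $x_k\to\bar x$ and $w_k=v_k-a_k+e_k$. Along a subsequence, $(1,v_k,a_k)/(1+\|a_k\|)$ tends to a nonzero triple $(\tau,u,b)$, and $\la\nabla V_i(\bar x),u-b\ra\ge0$.

If $\bar x\in C$, then $a_k\in A(x_k'')$ for some $x_k''\to\bar x$; in the Yosida case take $x_k''=J_{\lambda_k}x_k$. Both conditions in \eqref{eq:cone} pass to the limit, so $(\tau,u,b)\in\K(\bar x)$. If $\bar x\notin C$, then $a_k=A_{\lambda_k}(x_k)$ for large $k$, and $\lambda_ka_k\to\nu(\bar x)$. Hence $u=0$ and $b=\nu(\bar x)/\|\nu(\bar x)\|$. In both cases, $u-b$ is a positive multiple of an element of $G(\bar x)$. This contradicts \eqref{eq:strict} and proves \eqref{eq:robust}.

A partition of unity now gives a continuous $\Delta>0$ on $M$ such that $\la\nabla V_i(x),w\ra\le-\Delta(x)(1+\|w\|)$ for all $i$ and all $w\in R_{\Delta(x)}(x)$. Solutions of the regularized inclusion are therefore monotone curves, and (a) follows from Lemma~\ref{l:monotone}.

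Each solution remains in the compact set $\{g_0\le V_0(x(0))\}\subseteq\Omega$. If it has a cluster point in $Z$ as $t\uparrow T$, it converges to that point. Otherwise it remains in a compact subset of $M$, and then $\int_0^T(1+\|\dot x\|)\,dt<\infty$. In that case $T$ is finite and the solution has a limit in $M$. This proves (b). \qed

\section{Applications}\label{sec:applications}

The first example evaluates the count for the mechanical system considered in \cite{STD}. The second applies the criterion explicitly and shows that the regularity at $Z$ in Theorem~\ref{t:converse} cannot be raised to Lipschitz continuity.

\begin{example}[Oscillator with dry friction]
Let $\Phi:\R^k\to\R$ be convex, let $\alpha>0$, and consider
\[
\ddot q+\alpha\dot q+q\in-\partial\Phi(\dot q).
\]
This is \eqref{eq:DI} in $\R^{2k}$, with $f(q,v)=(v,-q-\alpha v)$ and $A(q,v)=\{0\}\times\partial\Phi(v)$. The equilibrium set is $Z=(-\partial\Phi(0))\times\{0\}$. For $(\bar q,0)\in Z$, monotonicity of $\partial\Phi$ gives
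\[
\tfrac{d}{dt}\big(\|q-\bar q\|^2+\|\dot q\|^2\big)\le-2\alpha\|\dot q\|^2 .
\]
Each equilibrium is therefore stable. By the invariance principle, every solution has a cluster point in $Z$, and hence converges to it. So $Z$ is $\PAS$ with basin $\R^{2k}$.

Here $\mu(Z)=\dim\partial\Phi(0)+1$. One strict Lyapunov function certifies semistability when $\Phi$ is differentiable at $0$, whereas Coulomb friction $\Phi=\|\cdot\|$ requires exactly $k+1$.

The example also shows why the accuracy in Theorem~\ref{t:regular} must depend on the state. For any constant $\lambda>0$, replacing $A$ by $A_\lambda$ leaves a single equilibrium.
\end{example}

\begin{example}[A polynomial system without Lipschitz certificates]
On $\R\times\R^2$, with $Q(y):=y_1^4+y_2^6$, consider
\[
\dot\xi=y_1^3y_2^2\,(y_2^6-y_1^4),\qquad\dot y=-Q(y)^2y .
\]
The equilibrium set is the line $Z=\R\times\{0\}$, so $\mu(Z)=2$. Put $\phi(y):=y_1^3y_2^2/Q(y)$ and $\phi(0):=0$. This function is continuous, since $|\phi|\le Q^{1/12}$. Differentiation shows that $\xi-\phi(y)$ is constant along solutions. Hence the functions
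\[
V_\pm(\xi,y):=\|y\|^2\pm\big(\xi-\phi(y)\big)
\]
have derivative $-2Q(y)^2\|y\|^2$ along solutions. They form a separating family, so the system is semistable by Theorem~\ref{t:criterion}.

Now let $V$ be locally Lipschitz near $Z$ and nonincreasing along solutions. Since $\phi(s^3,s^2)=s/2$, the solution from $(\xi+s/2,s^3,s^2)$ converges to $(\xi,0)$. Therefore
\[
V(\xi,0)\le V(\xi+s/2,0)+O(s^2),
\]
locally uniformly in $\xi$ and for both signs of $s$. It follows that $V(\cdot,0)$ has zero derivative. Thus every locally Lipschitz Lyapunov function is constant on $Z$. No separating family consists of such functions, and none of them has a strict minimum at an equilibrium.
\end{example}

\section{Conclusion}\label{sec:conclusion}

Pointwise asymptotic stability of a closed set $Z$ of rest points of \eqref{eq:DI} is equivalent to the solvability of $\min\{\dim Z+1,n\}$ Hamiltonian inequalities, and this number of test functions cannot be reduced. Stability of the individual equilibria follows from these inequalities, and the uniform boundedness assumption of \cite{STD} is replaced by a change of time. One point is left open. For families that are smooth but not analytic off $Z$, Theorem~\ref{t:optimal} passes to an arbitrarily small perturbation, and we do not know whether this can be avoided.

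\appendix
\section{Proof of Proposition~\ref{p:level}}\label{app:topology}

Let $H^*_c$ denote \v Cech cohomology with compact supports and integer coefficients, on locally compact separable metric spaces. We use the following standard facts \cite{Bredon,Dranishnikov}.
\begin{enumerate}[(C1)]
\item Proper maps induce pullbacks. Open inclusions induce extension maps, which commute with pullbacks. For a closed subset $P$ of $S$ there is an exact sequence
\[
\cdots\to H^k_c(S\setminus P)\to H^k_c(S)\to H^k_c(P)\to H^{k+1}_c(S\setminus P)\to\cdots .
\]
\item (Alexandroff) If $\dim S=d<\infty$, then $H^k_c(O)=0$ for all open $O\subseteq S$ and $k>d$, and $H^d_c(O)\ne0$ for some open $O\subseteq S$.
\item If $\dim S\le d$ and the open sets $O_l$ cover $S$, then the images of the groups $H^d_c(O_l)$ generate $H^d_c(S)$. This follows from (C2) and the Mayer--Vietoris sequence, since every class comes from a finite union of the $O_l$.
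\item The groups $H^k_c$ of $\R^n$ and of a closed half-space vanish for $k<n$. If $S\subseteq\R^n$ is open and connected and $B'\subseteq S$ is an open ball, then $H^n_c(B')\to H^n_c(S)\cong\mathbb Z$ is an isomorphism.
\end{enumerate}

Put $d:=\mu(Z)-1$. Adding zero components to $\Phi$, we may assume $m=d$.

\textbf{Step 1: choice of $X$.}
We choose an open ball $B$ with $\cl B\subseteq U$. If $\inti Z=\varnothing$, then $\dim Z=d<n$, and by Theorem~\ref{t:dim}(b) we can require $\dim(Z\cap B)=d$.

If $\inti Z\ne\varnothing$, then $d=n-1$. Since $Z\ne C$, the set $\inti Z$ is a nonempty proper open subset of the connected set $\inti C$. So it has a boundary point $z_0\in\inti C$, and we take $B\subseteq\inti C$ centered at $z_0$.

Let $X:=C\cap\cl B$. A \emph{level continuum} is a continuum in $X\setminus Z$ on which $\Phi$ is constant. Suppose that the proposition fails. Then
\begin{equation}\label{eq:small}
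\text{the diameter of a level continuum tends to $0$ with its distance to $Z$.}
\end{equation}

\textbf{Step 2: collapsing the level continua.}
Partition $X$ into the points of $X\cap Z$ and the connected components of the level sets of $\Phi|_{X\setminus Z}$. Such a component $L$ is closed in $X\setminus Z$. If $\cl L$ met $Z$, boundary bumping would give level continua that contain a fixed point of $L$ and come arbitrarily close to $Z$. This contradicts \eqref{eq:small}. So every class of the partition is a continuum.

The equivalence relation is closed. Indeed, let classes $L_j$ converge to a continuum $L$. If $L$ meets $Z$, it is a point by \eqref{eq:small}. Otherwise it is a level continuum, and so it lies in one class. Consequently the quotient $Y$ is compact and metrizable, and the quotient map $q:X\to Y$ is closed with connected fibers.

On the open set $Y':=q(X\setminus Z)$, the map $\Phi$ induces a continuous map into $\R^d$. If this map is constant on a continuum, the preimage of that continuum under $q$ is a level continuum, and so the continuum is a point. The induced map is therefore light. Theorem~\ref{t:dim}(b,c) gives $\dim Y'\le d$.

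Call an open subset $S$ of $X$ \emph{saturated} if it is a union of classes. Since $q$ is closed, every neighborhood in $X$ of a point of $X\cap Z$ contains a saturated open neighborhood of that point. For such $S$, the map $q:S\to q(S)$ is proper and identifies $S\cap Z$ with $q(S)\setminus Y'$. Since $H^{d+1}_c(q(S)\cap Y')=0$, the exact sequence shows that
\begin{equation}\label{eq:exact}
H^d_c(q(S))\to H^d_c(S\cap Z)\ \text{is onto},\qquad H^{d+1}_c(q(S))\to H^{d+1}_c(S\cap Z)\ \text{is injective}.
\end{equation}

\textbf{Step 3: contradiction when $\inti Z=\varnothing$.}
By (C2), there is a relatively open $O\subseteq Z\cap B$ with $H^d_c(O)\ne0$. The convex set $C$ is a topological manifold with boundary. So each $z\in O$ has a relatively open neighborhood $O_z\subseteq B\cap C$, homeomorphic to $\R^n$ or to a closed half-space, with $O_z\cap Z\subseteq O$. Choose a saturated open $S_z$ with $z\in S_z\subseteq O_z$.

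The first map in \eqref{eq:exact} factors through $H^d_c(S_z)$, so the restriction $H^d_c(S_z)\to H^d_c(S_z\cap Z)$ is onto. Its composition with the extension to $H^d_c(O_z\cap Z)$ factors through $H^d_c(O_z)$, which vanishes by (C4). Hence the extension map $H^d_c(S_z\cap Z)\to H^d_c(O)$ is zero. The sets $S_z\cap Z$ cover $O$, so (C3) gives $H^d_c(O)=0$, a contradiction.

\textbf{Step 4: contradiction when $\inti Z\ne\varnothing$.}
Take a saturated open neighborhood of $z_0$ in $B$, and let $S$ be its component containing $z_0$. It is saturated, because the classes are connected. It is an open connected subset of $\R^n$ that meets both $\inti Z$ and the complement of $Z$.

Applying (C4) to a ball in $S\setminus Z$ shows that $H^n_c(S\setminus Z)\to H^n_c(S)$ is onto. By (C1) and (C2), $H^n_c(S\cap Z)=0$. Since $d+1=n$, \eqref{eq:exact} gives $H^n_c(q(S))=0$.

Now let $B'\subseteq S\cap\inti Z$ be an open ball. It is saturated, and $q$ maps it homeomorphically onto an open subset of $q(S)$. The isomorphism $H^n_c(B')\to H^n_c(S)\cong\mathbb Z$ therefore factors through $H^n_c(q(S))=0$. This contradiction completes the proof. \qed

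\end{document}
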